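# Indirect experiments with two continuous doses: quantum inequalities and uncomputable causal bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

When all observed variables take finitely many values, sharp bounds on causal effects can be computed and incompatible causal models can be refuted by algorithm. We show that both guarantees fail when two variables are continuous and no smoothness is assumed. The setting is an ordinary, non-quantum experiment in which two randomized encouragements influence two doses, the doses influence a response, and the three disturbances are independent. If each dose has the same distribution in every block of the design, the normalized mean squares of the individual factorial effects form, up to closure, exactly the set of quantum correlations of a Bell experiment.

Combining this with the theorem MIP* = RE, we obtain impossibility results for two fixed causal diagrams whose discrete variables may have any finite numbers of levels. In the first, no algorithm can tell from the exact observed distribution whether an average causal effect is confined to ±ε or can take nearly any value between its natural bounds ±1/2. In the second, no algorithm that spares every compatible distribution can reject all distributions at total variation distance 1/2 − ε or more from the model.

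## 1. Introduction

In an indirect experiment the investigator randomizes an encouragement and the subjects choose their treatment. Pearl [15] showed that such an experiment, with binary variables, yields formulas that bound the treatment effect and inequalities that test the model. He also made two remarks about these inequalities: they resemble Bell's, and they appear to vanish when the treatment is continuous. Later work has followed three lines.

(1) For finite variables, bounding and testing can be mechanized in every causal diagram. Latent variables can be given finite ranges [16,22], so sharp bounds are solutions of polynomial programs [4,22], and the inflation hierarchy eventually refutes every incompatible distribution [14]. The formulas may be exponentially long [2], but they exist.

(2) For continuous variables, Pearl's conjecture holds: the instrumental model with one continuous treatment is untestable [7]. Other inequalities survive, and Evans [5, Section 5] lists obstacles to extending the finite theory. Numerical bounding methods are available [12], with consistency guarantees under Lipschitz assumptions [18].

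(3) The connection with Bell has been pursued by making the confounder a quantum system, which can violate classical instrumental inequalities [3,20].

We ask whether the program of (1) extends to continuous treatments. The answer is negative, even for crude approximations, and the reason joins Pearl's two remarks. With two continuous doses, a *classical* experiment obeys the *quantum* Bell inequalities, and their constants are sharp. Those constants are uncomputable [9].

Undecidability is known for implications among conditional independencies when the variables have unspecified ranges [13]. Here the diagram is fixed, the observed distribution is given completely, and the conclusion survives approximation.¹

Our main assumption is that the two doses and the response have independent disturbances. This separates our setting from Pearl's, where dose and response share a disturbance. As in his setting, the functional relationships are unrestricted.

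> ¹ Several ingredients are borrowed. Passing between measure-preserving maps and operators, through Koopman operators and Gaussian processes, is standard in ergodic theory; see [11] for its use in related approximation problems. Formal analogues of entanglement are known in classical optics [17]. Appendix B uses the long code and Fourier decoding as in Håstad [8]. Letting one observed variable report on others is in the spirit of Fritz [6].

## 2. Problem statement

Two encouragements Z₁, Z₂ are drawn independently and uniformly from finite sets. The subject takes doses D₁, D₂ ∈ [0,1] and shows a response Y:

$$D_1=f_1(Z_1,U_1),\qquad D_2=f_2(Z_2,U_2),\qquad Y=f_0(D_1,D_2,U_0).\tag{1}$$

Throughout, the functions are arbitrary measurable functions. The U's are unobserved, have arbitrary domains, and are independent of one another and of Z = (Z₁,Z₂).

For testing, we add a baseline measurement that may reflect all the disturbances (Fig. 1):

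$$R=f_R(U_0,U_1,U_2,U_3).\tag{2}$$

```
Z1 ---> D1 ---> Y <--- D2 <--- Z2
        ^       ^      ^
        U1      U0     U2
        |       v      |
        +-----> R <----+
```
*Fig. 1. The testing model, Eqs. (1) and (2). The private disturbance U₃ is omitted.*

For bounding, we let a self-selected binary program T influence R, and we add a binary outcome W:

$$T=f_T(U_3),\quad R=f_R(T,U_0,U_1,U_2,U_3),\quad W=f_W(Z,Y,R,U_4).\tag{3}$$

Eqs. (1) and (3) form the *bounding model*. Its target is the average causal effect

$$\alpha=P(W=1\mid do(T=1))-P(W=1\mid do(T=0)).$$

The *identified set* consists of the values of α over all models that generate the observed distribution. Its endpoints are the sharp bounds. Both diagrams are ordinary semi-Markovian diagrams, with six and eight observed variables.

To keep questions of representation out of the way, we use very simple data. An observed distribution is *tabular* if

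- D₁ and D₂ are uniform, independent of each other, and jointly independent of all other observed variables; and
- the other variables are finite, and their distribution is a table of positive rational numbers.

This table is the input to the algorithms discussed below.

We organize the encouragements as a blocked factorial design. Write Z₁ = (i,g), where i labels a block and g ∈ {−1,1}^A sets a finite collection A of incentives on or off. Likewise Z₂ = (j,h), with h ∈ {−1,1}^B. The doses are *balanced* if the distribution of D₁ given i does not depend on i, and that of D₂ given j does not depend on j. Balance is observable, and it allows g and h to influence the doses strongly.

Each subject has a *response table*

$$F(z_1,z_2)=f_0\big(f_1(z_1,U_1),f_2(z_2,U_2),U_0\big),$$

of which we observe the single entry Y = F(Z). For K ⊆ A write g^K = ∏_{a∈K} g_a. The subject's factorial effects and their population mean squares are

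$$\hat F_{ij}(K,L)=\operatorname{avg}_{g,h}F(i,g;j,h)\,g^Kh^L,\qquad \sigma(K,L\mid i,j)=E\big[\hat F_{ij}(K,L)^2\big],\tag{4}$$

for K ⊆ A and L ⊆ B. We call σ the *spectrum*. It is the population average of each subject's own analysis of variance. Inner products and norms of tables are taken under the uniform distribution of Z.

## 3. Summary of results

A *measurement* is a finite family of positive semidefinite operators summing to the identity. A *quantum correlation* is an array

$$p(a,b\mid i,j)=\langle\psi,(M^i_a\otimes M'^j_b)\psi\rangle,\tag{5}$$

where Mⁱ and M′ʲ are measurements on two finite-dimensional complex Hilbert spaces and ψ is a unit vector in their tensor product. Let 𝒬 be the set of these arrays, for given index sets, and cl 𝒬 its closure.

**Theorem 1.** *Take the outcomes in Eq. (5) to be the subsets K ⊆ A and L ⊆ B.*

*(a) In model (1), if the doses are balanced and E[Y²] = 1, then σ ∈ cl 𝒬.*

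*(b) Every member of 𝒬 is the spectrum of a model (1) in which Z₁, Z₂, D₁, D₂, Y are mutually independent, the doses are uniform, and Y is standard normal.*

The proof is in Appendix A. The dose-response surface plays the part of the entangled state, and the encouragements supply the measurements.

The theorem turns every quantum Bell inequality into an observable constraint. A *game* Γ specifies which answer pairs win for each pair of questions (i,j). Unless stated otherwise, the questions are independent and uniform. Its *quantum value* ω(Γ) is the supremum of the winning probability over 𝒬.

Suppose the answers are subsets K and L, and let Π be the orthogonal projection that retains only the winning factorial effects of a table. Let R be a real table, regarded as a forecast of F. In the testing model with balanced doses and finite second moments,

$$\big(E[Y\cdot(\Pi R)(Z)]\big)^2\le\omega(\Gamma)\,E[Y^2]\,E\big[(\Pi R)(Z)^2\big].\tag{6}$$

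Indeed, the expectation on the left equals E⟨ΠF,ΠR⟩, and part (a) gives E‖ΠF‖² ≤ ω(Γ)E[Y²]. Eq. (6) follows by Cauchy–Schwarz. Taking R = F in part (b) shows that no smaller constant is valid.

Our main result carries this over to an average causal effect, with binary Y, T and W.

**Theorem 2.** *Fix a rational ε ∈ (0,1/4). There is an algorithm that converts any Turing machine into tabular data for the bounding model, with binary Y, T and W. The data are compatible with the model, and the natural bounds on α are ±1/2. Moreover:*

*(a) if the machine halts, the identified set contains [−1/2 + ε, 1/2 − ε];*

*(b) if it does not halt, the identified set is contained in [−ε, ε].*

*The numbers of levels of Z₁, Z₂ and R depend on the machine.*

Here the natural bounds are those of [15] with no instrument for T, so they use only the distribution of (T,W). In case (b) the remaining variables almost identify the effect. In case (a) they add almost nothing.

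**Corollary.** *Among the data of Theorem 2:*

*(a) Consider any algorithm that outputs rational intervals, possibly an unending sequence of them, each guaranteed to contain the identified set. There are data whose identified set lies in [−ε, ε] while every interval produced contains [−1/2 + ε, 1/2 − ε].*

*(b) Consider any computable rule for choosing a number of equal cells into which to cut the doses. There are data for which the sharp bounds of the discretized model lie in [−ε, ε] while the true identified set contains [−1/2 + ε, 1/2 − ε].*

Thus no valid procedure improves appreciably on the natural bounds in the worst case. Thresholding the doses, as in the cholesterol example of [15], can give a false guarantee at every computable level of refinement.

## 4. Example 1: the timing of two drugs

Let D₁ and D₂ be the times of day at which two drugs are taken, written as angles. Each drug has two reminder formats, i,j ∈ {0,1}, and each reminder can be on or off. Suppose that the doses are balanced and E[Y²] = 1, and put

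$$\rho_{ij}=\operatorname{avg}_{g,h}E[F(i,g;j,h)\,F(i,-g;j,-h)].$$

This measures how well a subject's response is preserved when both reminders are reversed. By Eq. (4), ρᵢⱼ = Σ(−1)^{|K|+|L|} σ(K,L|i,j). Theorem 1 and Tsirelson's bound [19] give

$$\rho_{00}+\rho_{01}+\rho_{10}-\rho_{11}\le2\sqrt2.\tag{7}$$

A simple population attains this value. Let U₁ and U₂ be uniform habitual times. Without a reminder the subject keeps the habitual time. With one, D₁ = aᵢ − U₁ or D₂ = bⱼ − U₂, modulo 2π. Let Y = √2 cos(D₁ − D₂). Direct integration gives ρᵢⱼ = cos(aᵢ − bⱼ), and the choice

$$a_0=0,\quad a_1=\pi/2,\quad b_0=\pi/4,\quad b_1=-\pi/4$$

yields equality in Eq. (7).

The observable version is Eq. (6). Consider a baseline forecast that changes sign under the double reversal when i = j = 1 and is unchanged by it otherwise. Such a forecast can explain at most (2 + √2)/4 ≈ 85.4% of the mean square response. This is the optimal quantum winning probability in the CHSH game.

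## 5. Example 2: a counseling program

### 5.1. The setting

A school district uses two lotteries to encourage two kinds of tutoring. Students choose their hours, D₁ and D₂, and then pass or fail, Y = ±1. Before the lotteries, each student submits a table R of signs predicting the result under every possible draw. Some students first attend a counseling session, T.

The district publishes a list ℛ of admissible forecasts. It awards a prize W with a probability that increases with the score

$$s(R,Z,Y)=Y\,R(Z)\,\mathbf 1[R\in\mathcal R].\tag{8}$$

The records show that Z₁, Z₂, D₁, D₂, Y, T and R are independent and uniform. How much could compulsory counseling change the chance of a prize?

### 5.2. The difficulty

The records do not show what uncounseled students would have predicted after counseling. They might have predicted their own response tables perfectly. That earns a positive score only if those tables are admissible, so the answer depends on which response tables a population can have.

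Theorem 1 restricts those tables. For a suitable list ℛ, deciding whether nearly all students can have admissible tables requires deciding whether a game has quantum value 1 or nearly 0. Appendix B constructs the list and shows that little is lost by making Y binary.

In the episode of Dr. Pearson [15], data that looked worthless determined the causal effect, and the formulas of Balke and Pearl [1] revealed this. The district's data may likewise determine α to within ε, but no algorithm can always recognize when they do.

The lotteries need not be ineffective. Number the settings g by n(g) = 0,…,2^{|A|} − 1, replace D₁ by (n(g) + D₁)/2^{|A|}, and treat D₂ likewise. The doses now reveal g and h but remain uniform within each block. The proof of Theorem 2 still applies, with the constructed response ignoring the leading digits.

## 6. Can the model be refuted?

A refutation procedure is *sound* if it never rejects a compatible distribution. We allow it to run forever when it finds no violation. This covers every effectively generated hierarchy of valid inequalities. For finite variables, one such hierarchy detects all violations [14]. With two continuous doses, none detects even all gross violations.

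**Theorem 3.** *Fix a rational ε ∈ (0,1/4). Consider tabular data for the testing model in which R is independent of Z, and Y is a fair sign independent of Z. The numbers of levels of Z₁, Z₂ and R are unrestricted. No sound algorithm rejects all such data whose total variation distance from the model is at least 1/2 − ε.*

The constant 1/2 is optimal. Replacing Y by an independent fair sign makes any of these distributions compatible and moves it by at most 1/2. The proof of the theorem is in Appendix C.

## 7. Concluding remarks

A single continuous treatment erases the instrumental inequality. Two continuous doses with separate disturbances instead produce the full family of quantum Bell inequalities, although every variable is an ordinary random variable. Consequently the general algorithms for bounding and testing finite causal models have no complete extension to unrestricted continuous models.

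These are worst-case results. They use large designs and irregular functions, and they do not preclude algorithms for particular diagrams. They do show that a general convergence theorem needs some further restriction, such as the Lipschitz assumptions of [18]. We do not know whether one continuous variable suffices for uncomputability in some other diagram.

## Appendix A. Proof of Theorem 1

We prove part (a) in a form that tolerates imbalance. Let νᵢ be the distribution of D₁ in block i, and ν′ⱼ that of D₂ in block j. Given Borel sets Eᵢ, E′ⱼ ⊆ [0,1], define the truncated table

$$F^\circ(i,g;j,h)=F(i,g;j,h)\,\mathbf 1[f_1(i,g,U_1)\in E_i]\,\mathbf 1[f_2(j,h,U_2)\in E'_j].$$

**Lemma 1.** *Let μ, μ′ be probability measures on [0,1] and c ≥ 1. Suppose that νᵢ ≤ cμ on Eᵢ and ν′ⱼ ≤ cμ′ on E′ⱼ for all i,j, and that*

$$E\iint f_0(d,d',U_0)^2\,d\mu(d)\,d\mu'(d')=1.$$

*Then some p ∈ cl 𝒬 satisfies*

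$$E\big[\hat F^\circ_{ij}(K,L)^2\big]\le c^2p(K,L\mid i,j)\quad\text{for all }i,j,K,L.$$

**Proof.** Write L²(U) for the square-integrable complex functions of U. Define C_{i,g}: L²(μ) → L²(U₁) by

$$(C_{i,g}\varphi)(u)=\varphi(f_1(i,g,u))\,\mathbf 1[f_1(i,g,u)\in E_i].$$

These operators are well defined and bounded, since

$$\operatorname{avg}_g\|C_{i,g}\varphi\|^2=\int_{E_i}|\varphi|^2d\nu_i\le c\|\varphi\|^2.$$

Put Sⁱ_K = avg_g g^K C_{i,g}. By Parseval's identity,

$$\sum_K\|S^i_K\varphi\|^2=\operatorname{avg}_g\|C_{i,g}\varphi\|^2.$$

Hence the positive operators c⁻¹(Sⁱ_K)\*Sⁱ_K sum to at most the identity. Add the deficit to the operator with K = ∅ to obtain a measurement Mⁱ on L²(μ). Construct C′, S′ and M′ʲ from the second dose in the same way.

Regard ψ = f₀ as a unit vector in L²(U₀) ⊗ L²(μ) ⊗ L²(μ′). The disturbances are independent, so L²(U₀,U₁,U₂) is the tensor product of their three L² spaces, and

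$$(I\otimes C_{i,g}\otimes C'_{j,h})\psi=F^\circ(i,g;j,h).$$

This identity is immediate when f₀ is a product function. It extends to all f₀ because both sides are bounded linear functions of f₀. Taking factorial effects gives

$$E\big[\hat F^\circ_{ij}(K,L)^2\big]=\|(I\otimes S^i_K\otimes S'^j_L)\psi\|^2\le c^2\langle\psi,(I\otimes M^i_K\otimes M'^j_L)\psi\rangle.$$

Call the last inner product p(K,L|i,j). Grouping the first two factors puts it in the form (5), except that the spaces may be infinite-dimensional.

Approximate ψ by unit vectors that are finite sums of product vectors. Each lies in a tensor product of two finite-dimensional subspaces, and the compression of a measurement to a subspace is a measurement. Hence p ∈ cl 𝒬. ∎

**Proof of (a).** Take c = 1, no truncation, and μ, μ′ equal to the common dose distributions. Lemma 1 gives σ ≤ p. For each (i,j), Parseval's identity and balance show that σ sums to E[Y²|i,j] = 1. So does p, and therefore σ = p.

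**Proof of (b).** Let p have the form (5). By Naimark dilation, we may assume that each measurement consists of orthogonal projections and that both spaces are ℂᵈ. The operators

$$V_{i,g}=\sum_Kg^KM^i_K,\qquad V'_{j,h}=\sum_Lh^LM'^j_L$$

are then self-adjoint unitaries. They satisfy V_{i,g}V_{i,g′} = V_{i,gg′}, where gg′ is the coordinatewise product, and likewise for V′.

Let U₁ and U₂ be independent Haar-distributed unitary matrices. Let U₀ ∈ ℂᵈ ⊗ ℂᵈ have independent standard normal real and imaginary coordinates. There is a Borel isomorphism β from the unitary group to [0,1] that carries Haar measure to Lebesgue measure [10, Theorem 17.41]. Set

$$D_1=\beta(U_1V_{Z_1}),\qquad D_2=\beta(U_2V'_{Z_2}),$$

$$Y=\operatorname{Re}\big\langle U_0,\big(\beta^{-1}(D_1)\otimes\beta^{-1}(D_2)\big)\psi\big\rangle.$$

Given Z, the doses are independent and uniform. Given (U₁,U₂), the table F is centered Gaussian. The covariance of its entries at z and z′ is

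$$\operatorname{Re}\big\langle(V_{z_1}\otimes V'_{z_2})\psi,\ (V_{z_1'}\otimes V'_{z_2'})\psi\big\rangle.$$

Thus the entries are standard normal and F is independent of (U₁,U₂). This gives the stated observed distribution. Within blocks (i,j), the covariance reduces to

$$E[F(i,g;j,h)F(i,g';j,h')]=\sum_{K,L}p(K,L\mid i,j)(gg')^K(hh')^L.\tag{9}$$

Multiplying by a character (gg′)^K(hh′)^L and averaging over g, g′, h, h′ gives σ = p. ∎

## Appendix B. From games to binary responses

We use two published theorems. Both allow correlated questions.

**MIP\* = RE** [9]. There is an algorithm that converts a Turing machine into a finite game with a rational question distribution. Its quantum value is 1 if the machine halts and at most 1/2 otherwise.

**Parallel repetition** [21]. There is an absolute constant C₀ with the following property. Suppose ω(Γ) ≤ 1 − λ and the answers have ℓ ≥ 1 bits. Then, for n ≥ 2, the game of winning all of n independent copies has quantum value at most C₀ℓ log n/(λ¹⁷n^{1/4}).

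**Lemma 2.** *For any rational δ > 0, a Turing machine can be converted algorithmically into a game with independent uniform questions, whose quantum value is 1 if the machine halts and at most δ otherwise.*

**Proof.** Start with the game of [9], and let q be the product of the sizes of its two question sets. Ask all q pairs uniformly, and declare an automatic win on pairs that originally had probability zero.

Value 1 is preserved. If the original value is at most 1/2, every strategy loses with probability at least 1/2 on some original pair, so the new value is at most 1 − 1/(2q). Now take sufficiently many parallel copies. This preserves both value 1 and the independence and uniformity of the questions. ∎

**Lemma 3.** *Fix a rational γ ∈ (0,1). A Turing machine can be converted algorithmically into a design and a set ℛ of ±1 tables, closed under negation, with the following properties.*

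*(a) If the machine halts, there is a model (1) with P(F ∈ ℛ) ≥ 1 − γ. In this model F is independent of (U₁,U₂), and Z₁, Z₂, D₁, D₂ and Y = ±1 are independent and uniform.*

*(b) Suppose the machine does not halt. Take any model (1) with Y = ±1, and any ±1 table R that is a function of the latent variables. If νᵢ and ν′ⱼ are at most γ⁻¹ times Lebesgue measure on Eᵢ and E′ⱼ respectively, then*

$$\big|E\big[s(R,Z,Y)\,\mathbf 1[D_1\in E_i,\ D_2\in E'_j]\big]\big|\le2\gamma,$$

*where s is the score (8) and i,j are the subject's assigned blocks.*

**Proof.** *Construction.* The Taylor expansion

$$\tfrac2\pi\arcsin\rho=\sum_{n\ge1}w_n\rho^n\qquad(|\rho|\le1)$$

has nonnegative coefficients summing to 1. Put η = γ³/3. Choose k with Σ_{n>k} wₙ ≤ η, and an integer N ≥ 2k/η.

Let Γ be the game of Lemma 2 for δ = γ⁴/k², with answer sets A₀ and B₀. Use its questions as blocks, and set

$$A=A_0\times\{1,\dots,N\},\qquad B=B_0\times\{1,\dots,N\}.$$

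Each incentive is thus an answer with a tag. Call (K,L) *good* for (i,j) if |K|, |L| ≤ k and some element of K and some element of L form a winning pair once their tags are removed.

Let Π be the orthogonal projection retaining the good factorial effects. Let ℛ consist of the ±1 tables r with ‖r − Πr‖² ≤ γ². This is a finite rational computation, and ℛ is closed under negation.

*Part (a).* Choose a finite-dimensional strategy that wins with probability at least 1 − η, and attach independent uniform tags to its answers. Identifying each tagged answer with a singleton set gives a correlation p ∈ 𝒬 on subsets of A and B.

Apply the construction of Theorem 1(b), and replace Y by its sign. The required independence and uniformity properties are preserved.

Two jointly normal standard variables with correlation ρ have signs whose product has mean (2/π) arcsin ρ (Sheppard's formula). By Eq. (9), the sign table F therefore satisfies

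$$E[F(i,g;j,h)F(i,g';j,h')]=\sum_nw_n\Big(\sum_{a,b}p(\{a\},\{b\}\mid i,j)\,g_ag'_a\,h_bh'_b\Big)^n.$$

Expanding the powers shows that its spectrum in blocks (i,j) is the distribution of the following random pair (K,L):

1. Draw n with probabilities wₙ.
2. Draw n independent pairs (a₁,b₁),…,(aₙ,bₙ) from p(·,·|i,j).
3. Let K contain the elements occurring an odd number of times among the a's, and define L likewise from the b's.

The pair is good whenever n ≤ k, the pair (a₁,b₁) wins, and neither a₁ nor b₁ is repeated. Averaged over the blocks, the probability that this fails is at most η + η + 2k/N ≤ γ³.

Hence E‖F − ΠF‖² ≤ γ³. Markov's inequality gives P(F ∉ ℛ) ≤ γ.

*Part (b).* Apply Lemma 1 with μ = μ′ equal to Lebesgue measure and c = 1/γ. Its normalization holds because f₀ = ±1. Let p ∈ cl 𝒬 be the resulting correlation.

Players using p can each pick a uniformly random element of their set and remove its tag, answering arbitrarily if the set is empty. Given a good pair, they win Γ with probability at least 1/k². The average probability of a good pair under p is therefore at most k²ω(Γ) ≤ γ⁴. It follows that

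$$E\|\Pi F^\circ\|^2\le\gamma^{-2}\gamma^4=\gamma^2.$$

For every r ∈ ℛ, since ‖r‖ = 1 and ‖F°‖ ≤ 1,

$$|\langle F^\circ,r\rangle|\le|\langle\Pi F^\circ,r\rangle|+|\langle F^\circ,r-\Pi r\rangle|\le\|\Pi F^\circ\|+\gamma.$$

Finally, Z is uniform and independent of the latent variables. The expectation in (b) thus equals E[1[R ∈ ℛ]⟨F°,R⟩], whose absolute value is at most E‖ΠF°‖ + γ ≤ 2γ. ∎

## Appendix C. Proofs of the impossibility results

Put γ = ε/5, and apply Lemma 3 to the given machine. Let R range over all ±1 tables.

**Proof of Theorem 2.** Let Z₁, Z₂, D₁, D₂, Y, T and R be independent and uniform, and set

$$P(W=1\mid\text{all other observed variables})=\tfrac12+\tfrac{1-\gamma}2\,s(R,Z,Y).$$

These data are tabular. They are compatible, because each variable other than W can be generated from its own independent noise.

Since Y is an independent fair sign, P(W = w, T = t) = 1/4 for all w and t. Each P(W = 1 | do(T = t)) thus lies in [1/4, 3/4], and the natural bounds are ±1/2.

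In any compatible model, U₄ is independent of (Z,Y,R), and every value of (Z,Y,R) has positive probability. The displayed conditional probability therefore also governs W under intervention on T. Writing Rₜ for the forecast under do(T = t), we obtain

$$\alpha=\tfrac{1-\gamma}2\big(E[s(R_1,Z,Y)]-E[s(R_0,Z,Y)]\big).\tag{10}$$

Suppose the machine does not halt. The doses are uniform in each block, so Lemma 3(b) applies to R₀ and R₁ without truncation. Eq. (10) gives |α| ≤ 2γ ≤ ε.

Suppose it halts. Use the model of Lemma 3(a). Let U₃ consist of three independent components: a fair bit τ, a uniform table r, and a sign ξ with any prescribed mean m ∈ [−1,1]. Set T = τ and

$$R_t=\begin{cases}r,&t=\tau,\\ \xi(2t-1)F,&t\ne\tau.\end{cases}$$

This is permitted because F is a function of U₀, U₁ and U₂. The observed forecast is always r, so the data are reproduced. Since Y = F(Z) and ℛ is closed under negation, Eq. (10) gives

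$$\alpha=\tfrac{1-\gamma}2\,m\,P(F\in\mathcal R).$$

As m varies, α takes every value of magnitude at most (1 − γ)²/2, which exceeds 1/2 − ε. ∎

**Proof of the Corollary.** If (a) failed, we could run the algorithm until it produced an interval not containing [−1/2 + ε, 1/2 − ε]. This would happen exactly for the non-halting machines. But those machines cannot be recursively enumerated.

For (b), any discretized model becomes a continuous one, with the same α, when independent uniform noise is added within the cells. For a non-halting machine, the discretized bounds therefore lie in [−ε, ε].

Whether they lie there is decidable. With finite observed variables, latent variables with computably bounded finite ranges suffice to reproduce both the observed and the interventional distributions [22], so real quantifier elimination applies. If the discretized bounds left [−ε, ε] for every halting machine, halting would be decidable. Some halting machine thus supplies the required data. ∎

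**Proof of Theorem 3.** We construct a finite list of tabular distributions. It will contain a compatible one if the machine halts, and only distant ones otherwise.

Let 𝒜 be the affine space of arrays

$$P(r,y\mid z)=\tfrac12\big(v(r)+y\,m(r,z)\big),\qquad\sum_rv(r)=1,\qquad\sum_rm(r,z)=0\ \text{ for all }z.$$

Let 𝒞 ⊂ 𝒜 consist of the probability arrays that, together with independent uniform doses, are compatible with the testing model.

*(1) 𝒞 is convex.* Run two models with independent disturbances and the same Z. Encode their two values of D₁ in a single uniform variable by interleaving digits, and do the same for D₂. A coin included in U₀ tells both Y and R which model to follow.

*(2) 𝒞 contains a computable ball of 𝒜.* All probability arrays with m = 0 belong to 𝒞.

Next, fix z\* and two distinct tables r, r′. Put independent fair signs b₀ in U₀, (b₁,b₁′) in U₁, and (b₂,b₂′) in U₂. For l = 1,2, let e_l = b_l if Z_l = z\*_l, and e_l = b_l′ otherwise. Draw D_l uniformly from the half of [0,1] indicated by e_l. Set Y = b₀e₁e₂. Let R = r if b₀b₁b₂ = 1, and R = r′ otherwise.

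At z = z\*, the signs e₁, e₂, Y are independent and Y determines R. At every other z, the four signs e₁, e₂, Y, b₀b₁b₂ are independent. We thus obtain the member of 𝒞 with

$$v=\tfrac12(\delta_r+\delta_{r'}),\qquad m(\cdot,z)=\tfrac12\mathbf 1[z=z^*](\delta_r-\delta_{r'}),$$

where δ_r is the point mass at r.

These arrays, together with those having v = δ_r and m = 0, affinely span 𝒜. Their convex hull is an explicit rational polytope in 𝒞. We can therefore compute an open ball ℬ of 𝒜 inside it, with rational radius κ > 0. All arrays in ℬ are strictly positive.

*(3) The list.* Compute a finite set of rational points of 𝒜 that comes within distance less than γκ of every probability array in 𝒜. Retain the strictly positive points satisfying P(s = 1) ≥ 1 − 2γ.

*(4) The halting case.* Take R = F in Lemma 3(a). Since F is independent of (U₁,U₂), this gives an array P₀ ∈ 𝒞 with P₀(s = 1) ≥ 1 − γ.

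The ball (1 − γ)P₀ + γℬ lies in 𝒞 and has radius γκ. Its members are strictly positive and satisfy P(s = 1) ≥ (1 − γ)² ≥ 1 − 2γ. It therefore contains a member of the list.

*(5) The non-halting case.* Let P be in the list, and let P′ be any distribution generated by the testing model. Its doses need not be balanced or have densities.

For each block distribution νᵢ under P′, the Hahn decomposition gives a set Eᵢ such that νᵢ is at most γ⁻¹ times Lebesgue measure on Eᵢ, and at least that on the complement. The complement has Lebesgue measure at most γ. Choose E′ⱼ likewise, and consider the event

$$H=\{D_1\in E_i,\ D_2\in E'_j,\ s=1\}.$$

The doses are uniform under P, so P(H) ≥ 1 − 4γ. Under P′, let H⁻ be the same event with s = −1. Lemma 3(b) gives P′(H) − P′(H⁻) ≤ 2γ, while P′(H) + P′(H⁻) ≤ 1. Hence P′(H) ≤ 1/2 + γ, and the total variation distance between P and P′ is at least 1/2 − 5γ = 1/2 − ε.

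If the algorithm excluded by the theorem existed, we could run it on every member of the list. All members would eventually be rejected exactly when the machine does not halt. This would recursively enumerate the non-halting machines, which is impossible. ∎
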